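\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}

\def\QED{\hfill $\Box$\par\vskip 5pt}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\Large \bf The Complexity of Non-smooth Optimization}

\vspace{5pt}

{\Large \bf with a Continuous Descent Mapping}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Konnov's adaptive step-size method treats a non-smooth and non-convex function by means of a
continuous mapping $y$ such that $y(x)-x$ is a direction of sufficient descent for every
generalized gradient at $x$. We ask how many calls of this mapping are needed to attain
$\|y(x)-x\|\le\eps$, and whether moving along $y(x)-x$ is the best way to use it.
For Lipschitz data we show that Konnov's method with geometric majorants takes $O(\eps^{-3})$ calls,
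and that every deterministic method needs $\eps^{-3+o(1)}$ calls in high dimension.
Randomized methods do better: their complexity is exactly of order $\eps^{-8/3}$. It is
attained by a feasible method that never evaluates the function. The lower bounds hold even if
each call reveals both the function and the mapping in a neighborhood of the point.
If $y(x)-x$ is H\"older continuous with exponent $\nu$, the sharp exponents are
$1+2/\nu$ and $2(1+\nu)^2/(\nu(1+2\nu))$.
\end{abstract}

\section{Introduction}\label{sc:1}

Many optimization methods are built around an auxiliary problem whose solution $y(x)$ indicates
where to go from the current point $x$. Gradient projection and descent on the gap function
of a variational inequality are typical examples. The auxiliary problem usually accounts for
most of the work, so one wants to solve it as few times as possible.

Konnov \cite{Kon18} placed such methods in a common framework. The function $f$ is only
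locally Lipschitz, but the mapping $y$ is continuous, and $d(x)=y(x)-x$ satisfies
$\langle g,d(x)\rangle\le-\tau\|d(x)\|^2$ for all generalized gradients $g$ of $f$ at $x$.
His method steps along $d(x)$ without line-search and lowers a majorant of the step-size whenever
a descent test fails. He proved that it has a stationary limit point, but gave no rate.
The framework raises a question of its own: what is the cost of finding a point with
$\|d(x)\|\le\eps$, and can a method that is free to use the mapping in any way
do better than a step-size rule?

The known results leave a wide gap. Suppose that $f$ and $d$ are Lipschitz.
If $\nabla f$ is Lipschitz too, the usual descent estimate gives $O(\eps^{-2})$ iterations; see
\cite{DFMW23} for the theory of non-gradient schemes with a smooth Lyapunov function.
Non-smooth Lyapunov functions were used for finite-time bounds under stability
conditions in \cite{NM23}, and for stability of the Euler method in \cite{Jos25}.
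For a general Lipschitz function on $\R^n$, a $(\delta,\eps)$-stationary point in the sense
of Goldstein can be found with $O(\delta^{-1}\eps^{-3})$ randomized calls \cite{ZLJJS20},
and this is optimal \cite{Kor26a}. By (\ref{eq:2.2}) below, that result applies to our
question with $\delta$ of order $\eps^2$ and yields $O(\eps^{-5})$. It has no dimension-free
deterministic counterpart \cite{JKLSZ23,Kor26b,DY26}. We know of no
earlier complexity analysis of Konnov's class itself.

In this paper we determine the deterministic and the randomized exponents of this class.
The version of Konnov's method used in his experiments takes $O(\eps^{-3})$ calls, and
no deterministic method has a smaller exponent. On the other hand, evaluating $d$ once more, at a
random point of the step, reduces the cost to $O(\eps^{-8/3})$. This bound is optimal up to
a constant factor, including its dependence on the parameters of the class.
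We prove these results for every H\"older exponent of $d$.

The randomized step is a feasible variant of a known Runge--Kutta scheme
\cite{HM08,Dau11,KW17}, also called the randomized midpoint rule \cite{SL19}.
The theory of \cite{HM08,Dau11,KW17} concerns approximation of a given trajectory of a field that
is Lipschitz in the state. Here trajectories may be non-unique, and we instead combine
the flow with a Moreau envelope, a potential used in \cite{DD19,NM23}.
The main work is in the lower bounds. Those for initial value problems do not apply,
since an optimization method need not follow any trajectory. Moreover, it can use the values of $f$
to locate a failure of descent by bisection, as in \cite{KL22}.
We employ the classical devices of a resisting oracle and of random hidden directions
\cite{NY83,CDHS20}. The density rule in Section \ref{sc:6} was suggested by list labeling \cite{IKR81}.

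Section \ref{sc:2} fixes the class of problems and the oracle.
Sections \ref{sc:3} and \ref{sc:4} give the deterministic and the randomized upper bounds.
Section \ref{sc:5} prepares the construction of hard problems, and
Sections \ref{sc:6} and \ref{sc:7} prove the two lower bounds.

\section{Basic Preliminaries}\label{sc:2}

We write $\partial f(x)$ for the Clarke generalized gradient of a Lipschitz function $f$
and use the following facts from \cite{Cla83}. The set $\partial f(x)$ is the convex hull of
the limits of gradients at points tending to $x$, and any null set of points may be omitted.
The mapping $\partial f$ is upper semicontinuous. The upper Dini derivative of $f$ at $x$ in a
direction $p$ is at most $\max_{g\in\partial f(x)}\langle g,p\rangle$. Finally, by Lebourg's theorem,
$f(x')-f(x)=\langle g,x'-x\rangle$ for some $g\in\partial f(z)$ with $z\in[x,x']$.

Consider minimization of $f$ over a set $D\subseteq\R^n$ from a starting point $x^0\in D$, and let
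$f^*=\inf_D f$. A point $x\in D$ is {\em stationary} if some $g\in\partial f(x)$ satisfies
$\langle g,x'-x\rangle\ge0$ for all $x'\in D$. We fix $\nu\in(0,1]$ and positive numbers
$L,M,\tau,\Delta$.

\medskip
{\bf (A1)} {\em The set $D$ is closed and convex, the function $f:\R^n\to\R$ is $L$-Lipschitz, and
$f(x^0)-f^*\le\Delta$.}

\medskip
{\bf (A2)} {\em A mapping $y:D\to D$ is given, and $d(x)=y(x)-x$ has the following properties:

(i) $\|d(x)-d(x')\|\le M\|x-x'\|^\nu$ for all $x,x'\in D$;

(ii) $d(x)=0$ if and only if $x$ is stationary;

(iii) $\langle g,d(x)\rangle\le-\tau\|d(x)\|^2$ for all $x\in D$ and $g\in\partial f(x)$.}
\medskip

These are the assumptions of \cite{Kon18} in quantitative form, except for coercivity.
Proposition \ref{pro:7.1} shows that coercivity does not affect the bounds.

A method knows $n$, $D$, $x^0$ and the parameters. It calls an oracle at points of $D$,
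each of which is a measurable function of the previous answers and, for a randomized method,
of a random seed. The answer at $x$ consists of the germs of $f$ and $y$ at $x$.
It thus includes $f(x)$, $y(x)$, $\partial f(x)$ and all derivatives that exist at $x$.
Our upper bounds use only the values $f(x)$ and $y(x)$.
A method {\em succeeds} when it calls the oracle at a point with $\|d(x)\|\le\eps$.
Let $Q_{\rm det}(\eps)$ be the least $Q$ such that, in every dimension, some deterministic method
succeeds within $Q$ calls on all problems satisfying {\bf (A1)} and {\bf (A2)}.
Define $Q_{\rm ran}(\eps)$ likewise for randomized methods with success probability at least $1/2$.

The results are expressed through the quantities
\begin{equation}\label{eq:2.1}
\ell=\Big(\frac{\eps}{M}\Big)^{1/\nu},\qquad T=\frac{\Delta}{\tau\eps\ell},\qquad
K=\frac{L}{\tau\eps},\qquad \kappa=\frac{1+\nu}{\nu(1+2\nu)}.
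\end{equation}
For $\nu=1$ we have $T=M\Delta/(\tau\eps^2)$ and $\kappa=2/3$.
The constants $c,C>0$, and those implied by $\lesssim$ and $\asymp$, depend only on $\nu$.
``Small $\eps$'' means that $\eps$ is below a threshold depending on $\nu,L,M,\tau,\Delta$.
We put $a_+=\max\{a,0\}$ and $[a]_0^1=\min\{a_+,1\}$.

\begin{lemma}\label{lm:2.1}
Suppose that {\bf (A1)} and {\bf (A2)} hold.

(a) For all $x,x'\in D$ and $g\in\partial f(x')$ we have $\|d(x)\|\le L/\tau$ and
\begin{equation}\label{eq:2.2}
\langle g,d(x)\rangle\le-\tau\|d(x)\|^2+3LM\|x'-x\|^\nu.
\end{equation}

(b) Every point of $D$ is the initial point of a solution $z:[0,\infty)\to D$ of $z'=d(z)$, and
$$
f(z(h))\le f(z(0))-\tau\int_0^h\|d(z(t))\|^2\,dt\quad\forall h\ge0.
$$
\end{lemma}
{\bf Proof.} The first bound follows from (iii) and $\|g\|\le L$. With $e=d(x')-d(x)$ we have
$$
\langle g,d(x)\rangle\le-\tau\|d(x)+e\|^2+L\|e\|\le-\tau\|d(x)\|^2+(2\tau\|d(x)\|+L)\|e\|,
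$$
which gives (\ref{eq:2.2}). Let $\pi$ be the projection onto $D$. The equation
$z'=y(\pi z)-z$ has a continuous right-hand side of linear growth, hence a global solution.
The formula $z(t)=e^{-t}z(0)+\int_0^te^{s-t}y(\pi z(s))\,ds$ shows that this solution stays in $D$.
By (iii), the derivative of $f(z(t))$ is at most $-\tau\|d(z(t))\|^2$ wherever it exists.
\QED

\section{The Adaptive Method and Its Complexity}\label{sc:3}

The following is the method of \cite{Kon18} with geometric majorants and a stopping test.

\medskip
\noindent{\bf Method (SBM).}

{\em Step 0:} Fix $\beta\in(0,\tau)$, $\theta\in(0,1)$, $\lambda_0\in(0,1)$ and
$\gamma\ge f(x^0)$. Put $k=0$.

{\em Step 1:} Stop if $\|d(x^k)\|\le\eps$. Otherwise call the oracle at $z=x^k+\lambda_kd(x^k)$.

{\em Step 2:} Put $\lambda_{k+1}=\lambda_k$ if
\begin{equation}\label{eq:3.1}
f(z)\le f(x^k)-\beta\lambda_k\|d(x^k)\|^2,
\end{equation}
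and $\lambda_{k+1}=\theta\lambda_k$ if not.

{\em Step 3:} If $f(z)\le\gamma$, put $x^{k+1}=z$. Otherwise let $x^{k+1}$ be the best of
$x^0,\dots,x^k$. Increase $k$ by one and return to Step 1.
\medskip

\begin{theorem}\label{thm:3.1}
Suppose that {\bf (A1)} and {\bf (A2)} hold, and put
$$
\bar\lambda=\Big(\frac{(\tau-\beta)\eps^{2-\nu}}{3LM}\Big)^{1/\nu},\qquad
\lambda_*=\min\{\lambda_0,\theta\bar\lambda\}.
$$
Then (SBM) stops after at most
$$
\frac{1}{\beta\lambda_*\eps^2}\Big(\Delta+\frac{L^2\lambda_0}{\tau(1-\theta)}\Big)
+\log_{1/\theta}\frac{\lambda_0}{\lambda_*}
$$
iterations. In particular, $Q_{\rm det}(\eps)\lesssim TK^{1/\nu}$ for small $\eps$.
\end{theorem}
{\bf Proof.} Let $r=\|d(x^k)\|>\eps$. Lebourg's theorem and (\ref{eq:2.2}) give
$$
f(z)-f(x^k)\le\lambda_k\big(-\tau r^2+3LM\lambda_k^\nu r^\nu\big),
$$
so (\ref{eq:3.1}) holds whenever $\lambda_k\le\bar\lambda$. Hence $\lambda_k\ge\lambda_*$ for all $k$,
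and the test fails at most $\log_{1/\theta}(\lambda_0/\lambda_*)$ times.
An iteration with a failed test raises $f$ by at most $L^2\lambda_k/\tau$. These increases
add up to at most $L^2\lambda_0/(\tau(1-\theta))$. Every other iteration lowers $f$ by at least
$\beta\lambda_*\eps^2$, and the bound follows. For the last assertion take $\beta=\tau/2$,
$\theta=1/2$ and $\lambda_0=\min\{1/2,\tau\Delta/L^2\}$, so that
$\bar\lambda=(6K)^{-1/\nu}\ell/\eps$.
\QED

Thus (SBM) has the rate $O(\eps^{-1-2/\nu})$ without knowledge of $\nu$, $L$, $M$ or $\Delta$.
When these are known, the constant step-size $\bar\lambda$ gives the same bound without values of $f$.

\section{The Randomized Method and Its Complexity}\label{sc:4}

The next method makes two calls per iteration and does not use $f$.

\medskip
\noindent{\bf Method (RBM).}

{\em Step 0:} Fix $\sigma\in(0,\eps/2]$. Put $k=0$.

{\em Step 1:} Stop if $\|d(x^k)\|\le\eps$. Otherwise put $\lambda_k=\sigma/\|d(x^k)\|$.

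{\em Step 2:} Draw $\xi_k$ uniformly from $[0,1]$, independently of the past, and put
$$
v^k=x^k+\xi_k\lambda_kd(x^k),\qquad x^{k+1}=x^k+\lambda_kd(v^k)+\lambda_k^2d(x^k).
$$
Increase $k$ by one and return to Step 1.
\medskip

The term $\lambda_k^2d(x^k)$ keeps the iterates in $D$ without a projection. Indeed,
$\lambda_k\le1/2$ and
$$
x^{k+1}=x^k+\lambda_k(y(v^k)-x^k)+(1-\xi_k)\lambda_k^2(y(x^k)-x^k).
$$

\begin{theorem}\label{thm:4.1}
Suppose that {\bf (A1)} and {\bf (A2)} hold, $\eps$ is small, and
$\sigma\le\bar\sigma=100^{-1/\nu}\ell K^{-\kappa}$. Then the expected number of iterations
of (RBM) is at most $8\Delta/(\tau\eps\sigma)$. In particular,
$Q_{\rm ran}(\eps)\lesssim TK^\kappa$.
\end{theorem}
{\bf Proof.} Put $\delta=(100K)^{-1/\nu}\ell$ and $\omega=\eps K^{-\nu\kappa}/25$. Then
$M\delta^\nu=\eps/(100K)$ and $M(4\bar\sigma)^\nu\le\omega$.
Fix an iterate $x=x^k$ with $r=\|d(x)\|>\eps$, and write $\lambda,v,x^+$ for
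$\lambda_k,v^k,x^{k+1}$. Since $\lambda\le\bar\sigma/\eps$ and $\kappa(1+2\nu)=1+1/\nu$, we have
\begin{equation}\label{eq:4.1}
\lambda\omega\le\delta K^{\nu\kappa-1}/25,\qquad \lambda\omega^2\le\delta\eps/(625K).
\end{equation}
Here $\nu\kappa<1$. For small $\eps$ it follows that $\delta\le\bar\sigma\le\eps/2$,
$\omega\le\eps/2$ and $\lambda\omega\le\min\{\delta,M\delta^\nu\}$.

Consider the envelope
$$
\varphi(x)=\min_{z\in D}\{f(z)+(L/\delta)\|x-z\|^2\},
$$
which satisfies $f^*\le\varphi\le f$ on $D$. Let $z(0)$ be a minimizer for our point $x$.
Comparison with $z=x$ gives $\|x-z(0)\|\le\delta$. Let $z(t)$ be a solution from
Lemma \ref{lm:2.1}(b), and put $h=\lambda+\lambda^2\le3\lambda/2$.
As long as $\|z(t)-x\|\le4\bar\sigma$, we have
\begin{equation}\label{eq:4.2}
\|d(z(t))-d(x)\|\le\omega\le r/2.
\end{equation}
Since $\delta+3rh/2<4\bar\sigma$, this holds on the whole interval $[0,h]$. Consequently,
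$f(z(h))\le f(z(0))-\tau\lambda r^2/4$ and
\begin{equation}\label{eq:4.3}
\|z(t)-x-td(x)\|\le\delta+\lambda\omega\le2\delta\quad\forall t\in[0,\lambda].
\end{equation}
The difference between the step of the method and the displacement of the flow is
\begin{align*}
e&=(x^+-x)-(z(h)-z(0))\\
&=\int_0^\lambda[d(v)-d(z(t))]\,dt+\int_\lambda^h[d(x)-d(z(t))]\,dt.
\end{align*}
By (\ref{eq:4.2}) and $\|d(v)-d(x)\|\le\omega$, we have $\|e\|\le3\lambda\omega$.
Let $\E$ denote expectation over $\xi_k$. Since $\lambda\E d(v)=\int_0^\lambda d(x+td(x))\,dt$,
relation (\ref{eq:4.3}) gives
$$
\|\E e\|\le\lambda M(2\delta)^\nu+\lambda^2\omega\le3\lambda\eps/(100K).
$$
We use $z(h)$ as a trial point for $\varphi(x^+)$. With (\ref{eq:4.1}) and $L/K=\tau\eps$ we obtain
\begin{align*}
\E\varphi(x^+)&\le f(z(h))+(L/\delta)\E\|x-z(0)+e\|^2\\
&\le\varphi(x)-\tau\lambda r^2/4+2L\|\E e\|+9L\lambda^2\omega^2/\delta\\
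&\le\varphi(x)-\tau\lambda r^2/4+(6/100+9/625)\tau\lambda\eps^2
\ \le\ \varphi(x)-\tau\sigma\eps/8.
\end{align*}
Summation over the iterations before stopping proves the first assertion.
The second follows from Markov's inequality with $\sigma=\bar\sigma$.
\QED

\section{Construction of Hard Problems}\label{sc:5}

From now on $D=\R^n$, $x^0=0$ and $x=(s,w)\in\R\times\R^{n-1}$. For a mapping $W$, let $\|W\|_\nu$
be the sum of its supremum norm and its H\"older constant. We shall often use the fact that
a mapping with supremum norm $A$ and Lipschitz constant $A'$ has H\"older constant at most
$(2A)^{1-\nu}(A')^\nu$.

Let $0<\Lambda\le S$. We call $F:\R^n\to\R$ and $W:\R^n\to\R^{n-1}$ a
{\em $(\Lambda,S)$-pair with constant $C_0$} if $F(0)=0$, $F$ is $C_0\Lambda$-Lipschitz,
$\|W\|_\nu\le C_0$, and
\begin{equation}\label{eq:5.1}
\langle\nabla F,(1,W)\rangle\le-1/2\quad\mbox{a.e. on the set }\{F>-2S\}.
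\end{equation}

\begin{lemma}\label{lm:5.1}
There are $c_0,\alpha>0$, depending only on $C_0$ and $\nu$, with the following property.
Every $(\Lambda,S)$-pair with $\Lambda\le c_0K$ and $S\le c_0T$ yields a problem
satisfying {\bf (A1)} and {\bf (A2)} such that:

(a) the answer of the oracle at $\alpha\ell x$ is determined by the germs of $F$ and $W$ at $x$;

(b) $\|d(\alpha\ell x)\|>\eps$ whenever $F(x)\ge-S$;

(c) all stationary points are global minimizers.
\end{lemma}
{\bf Proof.} Put $\bar f=\max\{F,-2S\}$, $\chi=[2+F/S]_0^1$ and $\bar d=\chi\cdot(1,W)$.
The function $\chi$ is $C_0$-Lipschitz. Since $W$ is continuous, (\ref{eq:5.1}) extends to all
generalized gradients at all points of the open set $\{F>-2S\}$. Outside this set $\bar d=0$.
Hence, for some $C_1$ depending only on $C_0$,
$$
\|\bar d\|_\nu\le C_1,\qquad
\langle g,\bar d(x)\rangle\le-\chi(x)/2\le-\|\bar d(x)\|^2/C_1\quad\forall g\in\partial\bar f(x).
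$$
Take $\alpha=(2C_1)^{1/\nu}$ and define
$$
d(\alpha\ell x)=2\eps\bar d(x),\qquad f(\alpha\ell x)=2C_1\alpha\tau\eps\ell\,\bar f(x).
$$
Then (i), (iii), (a) and (b) hold. The Lipschitz constant of $f$ is at most
$2C_0C_1\tau\eps\Lambda$, and $f(0)-f^*\le4C_1\alpha\tau\eps\ell S$.
This gives {\bf (A1)} if $c_0$ is small enough. Every zero of $d$ is a global minimizer of $f$,
and every stationary point is a zero of $d$ by (iii). This proves (ii) and (c).
\QED

Below, $C_0$ depends only on $\nu$, and we describe the calls of a method in the coordinates of the pair.
Our pairs are built from a positive integer $N$ and finitely many orthonormal vectors
$u_j\in\R^{n-1}$, which we call {\em registers}. We set
\begin{equation}\label{eq:5.2}
\begin{gathered}
t=Ns,\qquad \zeta_j=N^{1+\nu}\langle u_j,w\rangle,\\
F=N^{-1}G(t,\zeta),\qquad W=N^{-\nu}\sum_jZ_j(t,\zeta)u_j.
\end{gathered}
\end{equation}
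Then, almost everywhere, $\partial_sF=\partial_tG$, $\|\nabla_wF\|=N^\nu\|\nabla_\zeta G\|$, and
the left-hand side of (\ref{eq:5.1}) equals
$$
\dot G:=\partial_tG+\langle\nabla_\zeta G,Z\rangle.
$$
The intervals $[i,i+1]$, $i\in\mathbb{Z}$, of the $t$-axis are called {\em cells}.
In each cell one register is shifted by four units, and this shift lowers $G$.
To describe it, define for $p,q\in[0,\infty]$
$$
\Phi_{p,q}(z)=\min\{(-z-1)_+,q\}-\min\{(z-1)_+,p\}.
$$
This function is non-increasing and 1-Lipschitz, takes values in $[-p,q]$, and vanishes on $[-1,1]$.
For $r\in[0,1]$ and $q\ge1$ put $b(r)=12r^2-8r^3$ and
$$
\Psi_{p,q}(r,z)=(1-r)\Phi_{p,q}(z-b(r))+r\Phi_{p+1,q-1}(z-b(r)+4).
$$

\begin{lemma}\label{lm:5.2}
The function $\Psi=\Psi_{p,q}$ is non-increasing and 1-Lipschitz in $z$. It equals $\Phi_{p,q}(z)$
at $r=0$ and $\Phi_{p+1,q-1}(z)$ at $r=1$. Almost everywhere,
$$
|\partial_r\Psi|\le11,\qquad \partial_r\Psi+b'(r)\partial_z\Psi\le-1.
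$$
\end{lemma}
{\bf Proof.} The first assertions follow from $b(0)=0$ and $b(1)=4$. With $z_0=z-b(r)$ we have
$$
\partial_r\Psi+b'(r)\partial_z\Psi=\Phi_{p+1,q-1}(z_0+4)-\Phi_{p,q}(z_0).
$$
The right-hand side has modulus at most $5$, and $0\le b'\le6$. If $z_0\ge-2$, it is at most
$$
-\min\{z_0+3,p+1\}+\min\{(z_0-1)_+,p\}\le-1.
$$
If $z_0\le-2$, it is at most $\min\{(-z_0-5)_+,q-1\}-\min\{-z_0-1,q\}\le-1$.
\QED

Note that $b'(0)=b'(1)=0$. Suppose that on each cell $[i,i+1]$ a field equals $N^{-\nu}b'(t-i)$ times
a fixed vector of norm at most one. It is then bounded by $6N^{-\nu}$ and is $24N^{1-\nu}$-Lipschitz,
so its norm $\|\cdot\|_\nu$ is at most $30$.

\section{Lower Bound for Deterministic Methods}\label{sc:6}

We want all the cells that the method has not visited to shift one common register, which is
chosen after the run. The difficulty is that values of $f$ must be announced during the run.
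We therefore give the visited cells registers of their own. To keep the Lipschitz constant small,
we assign a whole block of cells to a single register as soon as the visits become dense in it.

\begin{theorem}\label{thm:6.1}
For small $\eps$ the following assertions are true.

(i) $Q_{\rm det}(\eps)\ge TK^{1/\nu}\exp\big(-C\sqrt{\ln K\,\ln\ln K}\,\big)$.

(ii) If the oracle returns only the germ of $y$, every deterministic method needs at least
$cTK^{1/\nu}$ calls in the worst case.
\end{theorem}
{\bf Proof.} Take integers $H\ge1$, $m\ge2$, $N\ge1$, and put $B=6Hm$. A {\em block of level $j$} is
an interval $[iB^j,(i+1)B^j]$, $i\in\mathbb{Z}$. For $j\ge1$ it consists of $B$ blocks of
level $j-1$, its {\em children}. Consider a deterministic method making $Q$ calls in dimension
$n=5Q+2$, where $2Q<m^H$.

{\em The registers.} When the method calls a point, we examine in turn the at most two cells that
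contain its coordinate $t$. If such a cell has no owner, we {\em open} it. Whenever a block acquires $m$
opened children, we open it at once as well. Opening a block creates a register orthogonal to all
earlier registers and to the $w$-components of all calls so far, including the current one.
This register becomes the owner of all cells of the block that have no owner yet.

Nothing is opened later inside an opened block. Hence every block has at most $m$ opened children,
and at most $2Q/m^j$ blocks of level $j$ are opened. In particular, only the levels $j<H$ occur,
and at most $4Q$ registers are created. After the last call we create a {\em final} register, with the same
orthogonality conditions, which owns all the remaining cells. The dimension allows all these choices.

{\em The pair.} To the register of a block $[i',i'']$ of level $j$ we attach the numbers
$$
(p_i,q_i)=\begin{cases}
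\big(0,\ (B^j-(i'-i)/B)_+\big)&\mbox{if } i\le i',\\
(i-i',\ i''-i)&\mbox{if } i'\le i\le i'',\\
\big((B^j-(i-i'')/B)_+,\ 0\big)&\mbox{if } i\ge i''.
\end{cases}
$$
For the final register we put $p_i=q_i=\infty$. Let $G$ in (\ref{eq:5.2}) be a sum with one term for
each register. For a register with coordinate $z$, and for $t=i+r$ with $r\in[0,1]$, this term is
$$
\begin{cases}
\Psi_{p_i,q_i}(r,z)&\mbox{if the register owns }[i,i+1],\\
(1-r)\Phi_{p_i,q_i}(z)+r\Phi_{p_{i+1},q_{i+1}}(z)&\mbox{otherwise.}
\end{cases}
$$
The corresponding component of $Z$ is $b'(r)$ in the first case and zero in the second.
Each term is continuous by Lemma \ref{lm:5.2}. Also, $F(0)=0$ and $\|W\|_\nu\le30$.

The term of a level $j$ register vanishes at distance $B^{j+1}$ or more from its block.
If it is not identically zero on a given cell, its block is therefore a child of one of three consecutive
blocks of level $j+1$. So, apart from the final register, at most $3mH=B/2$ registers contribute
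to $G$ on any cell. This shows that $F$ is $C\Lambda$-Lipschitz with $\Lambda=N^\nu B$.

The owner of a cell contributes at most $-1$ to $\dot G$. Any other register contributes
$\Phi_{p_{i+1},q_{i+1}}(z)-\Phi_{p_i,q_i}(z)$. This is at most $1/B$ outside its block,
non-positive inside it, and zero for the final register. Hence $\dot G\le-1/2$ almost everywhere,
and $(F,W)$ is a $(\Lambda,S)$-pair for every $S\ge\Lambda$.

{\em The answers.} We answer each call using the registers that exist once its cells have been examined.
A later register has coordinate zero at the called point and owns none of the cells containing it.
Its terms in $G$ and $Z$ thus vanish near that point. All the answers are therefore correct for the
completed pair. At every called point,
$$
G\ge-3m\sum_{j<H}B^j\ge-B^H.
$$
Put $S=c_0T$ and note that $T\ge K$ for small $\eps$. By Lemma \ref{lm:5.1}, the method fails if
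\begin{equation}\label{eq:6.1}
N^\nu B\le c_0K,\qquad B^H\le SN.
\end{equation}

{\em The parameters.} Let $X=S(c_0K)^{1/\nu}/2$ and
$$
H=\Big\lceil\sqrt{\ln X/\ln\ln X}\,\Big\rceil,\quad
m=\Big\lfloor\frac{X^{1/(H+1/\nu)}}{6H}\Big\rfloor,\quad
N=\big\lfloor(c_0K/B)^{1/\nu}\big\rfloor.
$$
For small $\eps$ we have $\ln X\asymp\ln K$, $m\ge2$ and $B\le c_0K$. Then
$SN\ge XB^{-1/\nu}\ge B^H$, so (\ref{eq:6.1}) holds. We conclude that
$$
2Q_{\rm det}(\eps)\ge m^H\ge X^{1-1/(\nu H)}(12H)^{-H},
$$
which gives (i).

For (ii), take $S=c_0T$, $N=\lfloor(c_0K)^{1/\nu}\rfloor$ and $Q<SN/2$. Answer every call with
the constant germ $d=(2\eps,0)$. Afterwards create only the final register, which owns all cells
containing no call. Subtract from its term the integral over $[0,t]$ of the indicator of the
other cells, and take the result as $G$. Then $\dot G\le-1$, and we obtain an $(N^\nu,S)$-pair.
Near every called point $W=0$ and $F\ge-2Q/N>-S$. Hence the answers are correct, and the method fails.
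\QED

\section{Lower Bound for Randomized Methods}\label{sc:7}

A random call would discover a register shared by many cells. We therefore give each cell of a long period
its own register. The sum of so many terms would have a large Lipschitz constant.
To avoid this, we let the field stretch each coordinate after its shift, so that its term in $G$ becomes
flatter. A further component of the field removes negative coordinates, which could otherwise
cancel the shift.

Let $N\ge7$ be an integer and let $S\ge4$. Put
\begin{equation}\label{eq:7.1}
B=\big\lceil N^{2\nu^2/(1+\nu)}\big\rceil,\quad \Lambda=N^\nu\sqrt B,\quad
J=\lceil16SN\rceil,\quad a=\frac12+\frac\nu6,
\end{equation}
and assume that $J\le N^6$. Note that $B\le N\le J$ and $N^{1/\kappa}\le\Lambda\le2N^{1/\kappa}$.

We use registers $u_0,\dots,u_J$. The {\em phase} of register $i$ is the number $t_i\in[-1,J)$
congruent to $t-i$ modulo $J+1$. The register is {\em working} if $t_i<0$, and {\em idle} otherwise.
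For $t\in[0,J]$ define
$$
\rho(t)=\Big(1+\frac{J^2}{\pi^2B^2}\sin^2\frac{\pi t}{J}\Big)^{a/2},\qquad
\mu(t)=1+\frac{\min\{t,J-t\}}{B},
$$
and put $\rho=\mu=1$ on $[-1,0]$. Then $\rho(J)=1$ and $\rho'(0)=\rho'(J)=0$.
Differentiation, together with $B\mu\lesssim J$, gives
\begin{equation}\label{eq:7.2}
\rho\asymp\mu^a,\qquad|\rho'|\lesssim\mu^{a-1}/B,\qquad|\rho''|\lesssim\mu^{a-2}/B^2.
\end{equation}
Let $\psi$ be a fixed Lipschitz function with $\psi(z)=z$ on $[1,3]$ and $\psi=0$ outside $(1/2,4)$.
Let $v$ be the vector with components $v_i=(-\zeta_i-1)_+$. For a working register we set
$$
G_i=\Psi_{1,1}(t_i+1,\zeta_i),\quad U_i=b'(t_i+1)\,[2-N^{-1-\nu}\zeta_i]_0^1,\quad E_i=0.
$$
For an idle register we set $z_i=\zeta_i/\rho(t_i)$ and
\begin{gather*}
G_i=\Big(1-\frac{J-t_i}{B}\Big)_+\min\{v_i,1\}-\min\Big\{(z_i-1)_+,\,2-\frac{t_i}{J}\Big\},\\
U_i=0,\qquad E_i=\rho'(t_i)\psi(z_i).
\end{gather*}
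These functions are continuous when the role of the register changes. Indeed, the idle formula for $G_i$ gives
$\Phi_{2,0}(\zeta_i)$ at phase $0$ and $\Phi_{1,1}(\zeta_i)$ at phase $J$.
Define $F$ and $W$ by (\ref{eq:5.2}) with
$$
G=\sum_iG_i+2\sqrt B\,\|v\|,\quad Z=U+E+P,\quad P=\frac{v}{\sqrt B\max\{\|v\|,\sqrt B\}}.
$$

\begin{lemma}\label{lm:7.1}
(a) The function $F$ is $C\Lambda$-Lipschitz, and $\|W\|_\nu\le C$.

(b) We have $\dot G\le-3/4$ almost everywhere on the set $\{F>-3S\}$.
\end{lemma}
{\bf Proof.} (a) For each $j\ge0$, at most $C2^jB$ registers have $\mu(t_i)\le2^{j+1}$. Since $2a>1$,
$$
\sum_i\mu(t_i)^{-2a}\lesssim B,\qquad\sum_i\mu(t_i)^{-1}\lesssim B\ln J.
$$
By (\ref{eq:7.2}), $|\partial_{\zeta_i}G_i|\lesssim\mu(t_i)^{-a}$ for all registers, and
$|\partial_tG_i|\lesssim1/(B\mu(t_i))$ for the idle ones. Hence
$\|\nabla_\zeta G\|\lesssim\sqrt B$ and $|\partial_tG|\lesssim\ln J\lesssim N^\nu$.
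This proves the assertion on $F$.

The part of $W$ coming from $U$ is bounded by $6N^{-\nu}$ and is $CN^{1-\nu}$-Lipschitz, so its norm
$\|\cdot\|_\nu$ is at most $C$. To treat $E$, write $E=\sum_{j\ge0}E^j$, where
$$
E^j_i=\big(1-|\log_2\mu(t_i)-j|\big)_+E_i.
$$
Only indices with $2^j\lesssim J$ occur, and $E^j$ has at most $C2^jB$ non-zero components.
By (\ref{eq:7.2}),
$$
|E^j_i|\lesssim2^{j(a-1)}/B,\quad|\partial_tE^j_i|\lesssim2^{j(a-2)}/B^2,\quad
|\partial_{\zeta_i}E^j_i|\lesssim2^{-j}/B.
$$
Thus $\|E^j\|\lesssim2^{j\nu/6}B^{-1/2}$ and $\|E\|\lesssim J^{\nu/6}\le N^\nu$.
For two arguments put $\eta=|t-t'|+\|\zeta-\zeta'\|/\sqrt B$. Since the Jacobian of $E^j$ in $\zeta$ is diagonal,
$$
\|E(t,\zeta)-E(t',\zeta')\|\lesssim B^{-1/2}\sum_{j\ge0}2^{j\nu/6}\min\{1,2^{-j}\eta\}
\lesssim B^{-1/2}\eta^\nu.
$$
The field $P$ is bounded by $B^{-1/2}$ and is $B^{-1}$-Lipschitz in $\zeta$, so its increments obey the same bound.
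Finally, $B^{(1+\nu)/2}\ge N^{\nu^2}$ implies
$$
N^{-\nu}B^{-1/2}\eta^\nu\le|s-s'|^\nu+\|w-w'\|^\nu.
$$
Therefore $\|W\|_\nu\le C$.

(b) Let $t$ be non-integer, and put $h=\min\{1,\|v\|/\sqrt B\}$. We estimate the contributions to $\dot G$.
The field $P$ has non-negative components, and every $G_i$ is non-increasing in $\zeta_i$.
Hence $P$ may be ignored in upper estimates for the terms $G_i$.

The working register contributes at most $-1$. If $\zeta_i\le N^{1+\nu}$, this is Lemma \ref{lm:5.2}.
Otherwise $\zeta_i>7$, and there $\Psi_{1,1}(r,\zeta_i)=-1-r$.

The first term of an idle $G_i$ is not affected by $E$, since $E_i=0$ for $\zeta_i\le1/2$. Its
coefficient grows at the rate $1/B$ for exactly $B$ registers and is zero for the others.
By the Cauchy--Schwarz inequality, these terms contribute at most $h$ in total.

The second term of an idle $G_i$ varies with $z_i$ only for $z_i\in[1,3]$, and there
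$(\partial_t+E_i\partial_{\zeta_i})z_i=0$. So it contributes $1/J$ if $z_i-1>2-t_i/J$, and zero otherwise.
Let $A\le J$ be the number of idle registers satisfying this inequality.

The term $2\sqrt B\|v\|$ is not affected by $E$ and is not increased by $U$. Its derivative along $P$ is $-2h$.
Altogether,
$$
\dot G\le-1+A/J-h.
$$
If $h=1$, we are done. Otherwise $\|v\|<\sqrt B$. Each of the $A$ registers has its second term at most $-1$, so
$G\le-A+1+3B\le-A+4N$. The condition $F>-3S$ now gives $A\le(3S+4)N\le J/4$.
\QED

A call with a very large $w$ would activate many registers at once. We therefore make the pair independent
of the registers far from the axis. For $R\ge1$ and $\Gamma>0$ put
\begin{gather*}
\chi_1=[3-\|w\|/R]_0^1,\qquad\chi_2=[\|w\|-R]_0^1,\\
\tilde F=\chi_1F+\Gamma(\|w\|-R)_+,\qquad\tilde W=\chi_1W-\chi_2\,w/\|w\|,
\end{gather*}
where the last term is zero at $w=0$.

\begin{lemma}\label{lm:7.2}
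One can choose $\Gamma\in[\Lambda,C\Lambda]$ and $R$, independently of the dimension and of the registers,
so that $(\tilde F,\tilde W)$ is a $(\Lambda,S)$-pair whenever $S\ge\Gamma$.
Its constant depends only on $\nu$.
\end{lemma}
{\bf Proof.} We have $\tilde F(0)=0$. Since $|F(s,0)|\le2/N$, we also have $|F|\lesssim\Lambda R$ for $\|w\|\le3R$.
So there is $C_2\ge1$, depending only on $\nu$, such that $\chi_1F$ is $C_2\Lambda$-Lipschitz and
$\|(1,\tilde W)\|_\nu\le C_2$ for all $R\ge1$. Put $\Gamma=1+C_2^2\Lambda$.

The component $U_i\ge0$ vanishes for $\zeta_i\ge2N^{1+\nu}$, the component $E_i$ vanishes unless
$0\le\zeta_i\le4\max\rho$, and $P_i\zeta_i\le0$. Hence $\langle W,w\rangle$ is bounded above by a number
depending only on $\nu$, $N$ and $S$. Choose $R$ so that $\Gamma\langle W,w\rangle\le R/4$ everywhere.

It remains to check (\ref{eq:5.1}) for the new pair. For $\|w\|<R$ it follows from Lemma \ref{lm:7.1}(b).
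For $R<\|w\|<R+1$ we have $\chi_1=1$, and $\tilde F>-2S$ implies $F>-3S$. The left-hand side of
(\ref{eq:5.1}) is then at most
$$
-3/4+\chi_2C_2\Lambda+1/4-\chi_2\Gamma\le-1/2.
$$
For $\|w\|>R+1$ it is at most $C_2^2\Lambda+1/4-\Gamma=-3/4$.
\QED

\begin{theorem}\label{thm:7.1}
For small $\eps$ we have $Q_{\rm ran}(\eps)\asymp TK^\kappa$. In particular, for $\nu=1$,
$$
Q_{\rm ran}(\eps)\asymp\frac{M\Delta L^{2/3}}{\tau^{5/3}\eps^{8/3}}.
$$
\end{theorem}
{\bf Proof.} The upper bound is Theorem \ref{thm:4.1}. For the lower bound take $S=c_0T$ and
$N=\lfloor(c_0K/2)^\kappa\rfloor$, so that $\Lambda\le c_0K$. As $\eps\to0$, the ratio $S/\Lambda$ tends to infinity,
while $S/N^{1+2\nu}$ stays bounded. Hence $S\ge\Gamma$ and $J\le N^6$ for small $\eps$, and
Lemmas \ref{lm:5.1} and \ref{lm:7.2} apply.

Let $\R^{n-1}$ be the orthogonal sum of $J+1$ copies of $\R^m$. Choose the registers independently, with $u_i$ uniform
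on the unit sphere of the $i$-th copy. Consider a method making $Q\le SN/4$ calls, and fix its random seed.
We say that a call {\em meets} register $i$ if $t\in[i-1,i]+(J+1)\mathbb{Z}$. Each call meets at most two
registers. If a call does not meet register $i$ and has $|\zeta_i|<1/2$, then $G_i,U_i,E_i$ and $v_i$ vanish near
the called point.

Consider an auxiliary run, in which the $k$-th call $(s^k,w^k)$ is answered from the formulas for $\tilde F$ and $\tilde W$
with only some registers retained. These are the registers met by the first $k$ calls, and we denote their set by $I_k$.
This run does not read $u_i$ until it meets register $i$. Hence the event $i\notin I_k$, and the vector $w^k$ on this
event, are determined by the other registers. Since $\E\langle u_i,w\rangle^2\le\|w\|^2/m$ for a fixed $w$,
Chebyshev's inequality gives
$$
\mathbb{P}\big(i\notin I_k,\ \|w^k\|\le3R,\ N^{1+\nu}|\langle u_i,w^k\rangle|\ge1/2\big)
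\le36R^2N^{2+2\nu}/m.
$$
Take $m\ge108\,Q(J+1)R^2N^{2+2\nu}$. With probability at least $2/3$, none of these events occurs for
$0\le i\le J$ and $1\le k\le Q$. All the auxiliary answers are then true answers, since for $\|w\|>3R$ the pair does not
depend on the registers. By induction on $k$, the true run coincides with the auxiliary one.
As $G_i\ge-2$, every called point satisfies
$$
\tilde F\ge-2|I_Q|/N\ge-4Q/N\ge-S,
$$
and the method fails by Lemma \ref{lm:5.1}(b). Averaging over the seed, we find registers for which the
success probability is at most $1/3$. Therefore $Q_{\rm ran}(\eps)>SN/4\gtrsim TK^\kappa$.
\QED

The hard problems above are unconstrained, and all their stationary points are global minimizers.
They are not coercive, whereas \cite{Kon18} assumes a bounded level set. We remove this difference
by the pseudo-gradient construction of Chang \cite{Cha81}.

\begin{proposition}\label{pro:7.1}
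Theorems \ref{thm:6.1} and \ref{thm:7.1} remain true if we also require that $f(x)\to\infty$ as $\|x\|\to\infty$.
\end{proposition}
{\bf Proof.} Given a method, take a hard problem $(f,d)$ for the parameters $L/2$ and $M/2$.
Choose $R$ so large that the first $Q$ calls lie in the ball $\|x\|<R$ with probability at least $9/10$.
Put $\hat f=f+(L/2)(\|x\|-2R)_+$. This function is coercive and satisfies {\bf (A1)}.

By separation and upper semicontinuity, the non-stationary points of $\hat f$ are covered by open balls
$O_1,O_2,\dots$ with the following property: there are vectors $p_j$ such that $\langle g,p_j\rangle\le-1$ for all
$g\in\partial\hat f(x)$, $x\in O_j$. For small $a_j>0$ the field $e_j(x)=a_j\,{\rm dist}(x,\R^n\setminus O_j)\,p_j$
satisfies (iii) for $\hat f$, and $\|e_j\|_\nu\le M/4$. Condition (iii) is convex in the field. So it also holds for
$$
\hat d=\chi d+(1-\chi)\sum_{j\ge1}2^{-j}e_j,\qquad\chi=[2-\|x\|/R]_0^1.
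$$
At a non-stationary point $\langle g,\hat d(x)\rangle<0$ for all $g\in\partial\hat f(x)$, which gives (ii).
Condition (i) holds for large $R$, since $d$ is bounded. The two problems coincide for $\|x\|<R$.
Hence a deterministic method still fails, and a randomized one succeeds with probability at most $1/3+1/10<1/2$.
\QED

\section{Conclusions}

We determined the cost of solving a non-smooth problem through a continuous descent mapping.
Konnov's rule with geometric majorants attains the best deterministic exponent $1+2/\nu$ simultaneously for all $\nu$.
Neither line-search nor access to generalized gradients can lower this exponent.
One random evaluation per step lowers it to $2(1+\nu)^2/(\nu(1+2\nu))$, and the resulting bound is optimal up to a constant.
For Lipschitz mappings the two exponents are $3$ and $8/3$.

For deterministic methods that see $f$, a factor $\exp(C\sqrt{\ln K\ln\ln K})$ remains between our bounds.
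The lower bounds use a dimension that grows with $1/\eps$. They concern the general framework, and do not
apply to its special cases with a Lipschitz gradient or a strongly monotone operator.
The complexity in a fixed dimension is left open.

\end{document}
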